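# Systematic Resampling in Particle Filters with Convergence Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle filters approximate a sequence of distributions by repeatedly weighting, resampling and moving $N$ particles. Systematic resampling is the usual choice in practice, but the standard convergence theory does not cover it. It rounds all weights with a single random number, and on a badly ordered input one step can make an error that does not decrease with $N$. We prove that the filter converges nonetheless, without sorting or shuffling. For every model with bounded positive weights, on arbitrary state spaces, the error at a fixed time is $O(\sqrt{\log N/N})$ with high probability. Under a standard mixing condition, the bound is uniform in time. The logarithm disappears if the weights are bounded below and have a suitable density component. Our starting point is that systematic resampling is the random-shift quantizer used by Markov, Vladu, Guo and Alistarh for distributed training, applied to cumulative weights.

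## 1 Introduction

Particle filters (Gordon et al., 1993) are a basic tool for inference in state-space models. At each step they replace $N$ weighted particles by $N$ unweighted ones, so real weights must be rounded to integer offspring counts. *Systematic resampling* (Kitagawa, 1996; Carpenter et al., 1999) does this in one pass with one uniform random variable. It is the scheme recommended in standard references (Arulampalam et al., 2002; Chopin and Papaspiliopoulos, 2020).

The usual convergence proofs require each resampling step to be accurate *conditionally on its input*. Systematic resampling fails this requirement, because its rounding errors can be perfectly correlated (Douc et al., 2005; Gerber et al., 2019). The counterexamples, however, use inputs ordered by hand. They leave open whether the filter itself, run on the particles in the order in which it generates them, converges as $N\to\infty$.

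The difficulty is that this order is not random. Siblings are adjacent, and the whole sequence depends on earlier rounding steps, each of which was driven by a single random number.

**Contribution.** We prove that the unmodified filter converges for every model with bounded positive weights. The rate is within a factor $\sqrt{\log N}$ of the Monte Carlo rate. We need no continuity, density or mixing assumption, and deterministic transitions are allowed. To our knowledge, even consistency was not previously known. Under mixing, we also obtain time-uniform bounds, and show that $O(T\log T)$ particles estimate the likelihood of $T$ observations within a constant factor.

The same rounding operator appears in quantized training. Markov et al. (2023) study an iteration that stores only a quantized state and rounds all coordinates with one shared random shift. They treat this dependent rounding as a projection onto a single shifted lattice. They compare it with a benchmark lattice fixed in advance, and absorb the error in the contraction of the exact iteration.

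In the filter, since all cumulative weights are projected onto one lattice, each rounding error can be computed from the particles on its left, and also from those on its right. On a benchmark lattice, this turns the resampling error into a sum of martingales that run across the population in opposite directions. The random shift transfers the resulting bound to the data-dependent lattice that the filter uses.

## 2 Related Work

Systematic sampling with unequal probabilities goes back to Madow (1949). For multinomial resampling, error bounds of order $N^{-1/2}$ and time-uniform estimates are classical (Del Moral and Guionnet, 2001; Del Moral, 2004), as are likelihood bounds linear in $T$ (Cérou et al., 2011). Error bounds extend to other schemes with conditional variance $O(1/N)$ (Crisan and Doucet, 2002). Our propagation of local errors in Appendix A.3 is the standard one from this literature.

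The closest results are those of Douc et al. (2005) and Gerber et al. (2019). The former give the alternating counterexample recalled in Section 3.2. The latter prove consistency for negatively associated schemes, including stratified resampling, and for resampling after sorting along a Hilbert curve. They also show that systematic resampling can fail depending on the input order. These results do not cover the unsorted systematic filter.

Flenghi and Jourdain (2023) prove a central limit theorem for stratified resampling, using equidistribution of cumulative weights that have an absolutely continuous component. Lemma 11 uses the same phenomenon, while our main theorem does not need it.

Splitting a sum into forward and backward martingales is an idea of Lyons and Zheng (1988). Saks and Zhou (1999) used random shifts to make rounding insensitive to small perturbations. The comparison lemma of Markov et al. concerns nested lattices, whereas our Lemma 8 concerns lattices with nearby spacings.

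## 3 Background and Motivation

### 3.1 Filtering

Let $E_0,E_1,\dots$ be measurable spaces. A model consists of a probability measure $\eta_0$ on $E_0$, Markov kernels $M_t$ from $E_{t-1}$ to $E_t$, and measurable weight functions $G_t:E_t\to(0,1]$. Any bounded positive weight function can be rescaled to this range. Write $\mu(f)=\int f\,d\mu$, and define

$$\Phi_t(\mu)(f)=\frac{\mu(G_{t-1}M_tf)}{\mu(G_{t-1})},\qquad \eta_t=\Phi_t(\eta_{t-1}),\qquad Z_t=\prod_{s<t}\eta_s(G_s).$$

In a state-space model, $\eta_t$ is the predictive distribution and $Z_t$ is the likelihood, up to the rescaling.

### 3.2 Systematic Resampling

Fix $N\ge2$. We study the following algorithm.

> **Algorithm 1.** Draw $X_0^1,\dots,X_0^N$ independently from $\eta_0$. For $t=0,1,\dots$:
>
> 1. Set $S_t^j=\sum_{l\le j}G_t(X_t^l)$ for $0\le j\le N$, and $\delta_t=S_t^N/N$.
> 2. Draw $U_t$ uniformly from $[0,1)$, and set $K_t(j)=\lfloor S_t^j/\delta_t+U_t\rfloor$.
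> 3. For $K_t(j-1)<i\le K_t(j)$, set the parent index $a_t(i)=j$.
> 4. Independently for each $i$, draw $X_{t+1}^i$ from $M_{t+1}(X_t^{a_t(i)},\cdot)$.

The estimates are $\eta_t^N(f)=\frac1N\sum_if(X_t^i)$ and $Z_t^N=\prod_{s<t}\delta_s$. Particle $j$ has normalized weight $w_t^j=G_t(X_t^j)/\delta_t$ and receives $n_t^j=K_t(j)-K_t(j-1)$ offspring. The *resampling error* is

$$\Delta_t(f)=\sum_{j=1}^N(n_t^j-w_t^j)f(X_t^j).$$

To see the obstacle, suppose that the particles alternate between states $x$ and $y$, with normalized weights $1/2$ and $3/2$. Then either every copy of $x$ survives or none does, so $\Delta_t(\mathbf 1_x)=\pm N/4$. A convergence proof must show that the filter is unlikely to generate any order with this effect.

## 4 Filtering with Quantized Weights and Provable Convergence

### 4.1 Background and Assumptions

**Definition 1** (quantization by random shift; Markov et al., 2023). For a spacing $\delta>0$ and a shift $r$, let

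$$Q_{r,\delta}(x)=\delta\left\lfloor\frac{x-r}{\delta}+\frac12\right\rfloor+r.$$

A vector is quantized by drawing one $r$ uniformly between $-\delta/2$ and $\delta/2$ and applying $Q_{r,\delta}$ to every coordinate.

With $r=\delta_t(1/2-U_t)$ we have $Q_{r,\delta_t}(S_t^j)=\delta_tK_t(j)+r$. Thus Algorithm 1 quantizes the cumulative weights and keeps only the result. The quantization errors, in units of the spacing, are

$$e_t^j=\frac{Q_{r,\delta_t}(S_t^j)-S_t^j}{\delta_t}=\frac12-\left\{\frac{S_t^j}{\delta_t}+U_t\right\},$$

where $\{\cdot\}$ denotes the fractional part.

**Analytical Assumptions.** The main theorem assumes nothing beyond Section 3.1. Its refinements use the following conditions, with a parameter $\kappa\ge2$.

* **(M)** For all $t,x,x'$, we have $G_t\ge1/\kappa$ and $M_t(x,\cdot)\le\kappa M_t(x',\cdot)$.
* **(D)** For all $t$, we have $G_t\ge1/\kappa$. For every $x$, the law of $G_t(Y)$ with $Y\sim M_t(x,\cdot)$ dominates $1/\kappa$ times the uniform law on some interval of length $1/\kappa$. The same holds for $G_0(Y)$ with $Y\sim\eta_0$.

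Test functions are measurable and deterministic. We write $\operatorname{osc}f=\sup f-\inf f$, and $C_\kappa$ denotes a constant depending only on $\kappa$.

### 4.2 Main Theoretical Results

**Theorem 2.** *Consider any model. Let $T\ge0$, $f:E_T\to[0,1]$ and $\alpha\in(0,1)$, and set*

$$\varepsilon=(T+2)^3\sqrt{\frac{\ln\big(2N^2(T+1)/\alpha\big)}{N}}.$$

*With probability at least $1-\alpha$, Algorithm 1 satisfies*

$$|Z_T^N-Z_T|\le\varepsilon\qquad\text{and}\qquad|\eta_T^N(f)-\eta_T(f)|\le\frac{2\varepsilon}{Z_T}.$$

**Discussion.** Taking $\alpha=N^{-2}$ and applying the Borel–Cantelli lemma shows that both estimates converge almost surely. The weighted estimate $\eta_T^N(G_Tf)/\eta_T^N(G_T)$ converges at the same rate. The power of $N$ is optimal, since $T=0$ is independent sampling.

The factor $1/Z_T$ can grow exponentially with $T$. Under mixing, it can be removed.

**Theorem 3** (time-uniform bounds). *Assume (M). For all $T\ge0$, $f:E_T\to[0,1]$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

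$$|\eta_T^N(f)-\eta_T(f)|\le17\kappa^8\sqrt{\frac{\ln(N\kappa/\alpha)}{N}}.$$

*Moreover, $\mathbb E\,|\ln(Z_T^N/Z_T)|\le C_\kappa(\sqrt\theta+\theta)$, where $\theta=(T+1)\ln N/N$.*

In two cases we obtain exactly the Monte Carlo rate.

**Theorem 4** (removing the logarithm). *Suppose either that (D) holds, or that the particles are permuted uniformly at random before each resampling step. Then, for $f:E_T\to[0,1]$,*

$$\|\eta_T^N(f)-\eta_T(f)\|_{L^2}\le\frac{C\,(T+1)}{Z_T\sqrt N}.$$

*Here $C$ depends only on $\kappa$ in the first case and is absolute in the second. If (M) also holds, the bound improves to $C_\kappa/\sqrt N$.*

### 4.3 Analysis Overview

Consider generation $0$, and let $\xi^i=f(X_0^i)-\eta_0(f)$. Since $n_0^i-w_0^i=e_0^i-e_0^{i-1}$ and these differences sum to zero,

$$\Delta_0(f)=\sum_i\xi^ie_0^i-\sum_i\xi^ie_0^{i-1}.$$

Given the spacing and the shift, $e_0^{i-1}$ is determined by the particles to the left of $i$. The total weight is a multiple of the spacing, so $e_0^i$ is likewise determined by the particles to the right of $i$. If the spacing were fixed in advance, the two sums would be martingales running in opposite directions.

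In a later generation we center each particle at its conditional mean. Siblings share this mean and are adjacent, so the remainder telescopes within each family. It becomes a sum of the same form one generation earlier, and we repeat the argument down to generation $0$.

The actual spacings depend on all particles, which destroys the martingale property. We therefore prove concentration simultaneously for a finite family of benchmark lattices. With high probability over the shifts, a nearby benchmark reproduces the actual genealogy exactly.

The outcome is a bound on the *local error* $W_t=\eta_t^N-\nu_t$, where $\nu_0=\eta_0$ and $\nu_t=\Phi_t(\eta_{t-1}^N)$.

**Lemma 5.** *Let $h$ be bounded on $E_t$, and put $h_s=M_{s+1}\cdots M_th$, with $h_t=h$. Let $\Gamma\ge1$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, either $\delta_s<1/\Gamma$ for some $s<t$, or*

$$|W_t(h)|\le6\sqrt{\frac{\ln(N\Gamma/\alpha)}N}\;\sum_{s=0}^t(t-s+1)\operatorname{osc}h_s .$$

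The probability is over the whole history of the filter. This is why the lemma is compatible with the example in Section 3.2. Appendix A contains the full proofs.

## 5 Conclusion

The particle filter with systematic resampling converges for every model with bounded positive weights. The proof relies on storing offspring in the order of their parents, as the usual implementation does. We do not know whether the factor $\sqrt{\log N}$ is ever necessary, and we do not prove a central limit theorem.

## A Convergence Proofs

### A.1 Overview

Section A.2 proves Lemma 5. Section A.3 derives Theorems 2 and 3, and Section A.4 proves Theorem 4.

We use the Azuma–Hoeffding inequality in the following form. If $D_1,\dots,D_N$ are martingale differences, each lying conditionally on the past in an interval of length at most $c$, then

$$\mathbb P\Big(\Big|\sum_iD_i\Big|>\lambda\Big)\le2\exp\Big(-\frac{2\lambda^2}{Nc^2}\Big).\tag{1}$$

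We also need some properties of the quantizer. Let $B(y)=\frac1{12}-\frac12\{y\}(1-\{y\})$. This function is even and $1$-periodic, and it has mean zero over a period.

**Lemma 6.** *We have $|e_t^j|\le1/2$, $e_t^0=e_t^N$ and $n_t^j-w_t^j=e_t^j-e_t^{j-1}$. Averaging over $U_t$ alone,*

$$\mathbb E\,n_t^j=w_t^j,\qquad \mathbb E\,e_t^ie_t^j=B\big((S_t^j-S_t^i)/\delta_t\big).$$

*Proof.* The first three claims follow from the definitions and from $S_t^N/\delta_t=N$. Each $e_t^j$ is uniform on $(-1/2,1/2]$, so it has mean $0$ and variance $1/12$. This gives unbiasedness.

Put $y=(S_t^j-S_t^i)/\delta_t$. The difference $e_t^j-e_t^i$ equals $1-\{y\}$ with probability $\{y\}$, and $-\{y\}$ otherwise. Its second moment is $\{y\}(1-\{y\})$. Expanding the square gives the last claim. ∎

### A.2 The Error of One Step

Fix $t$ and a bounded $f$ on $E_t$. For $s\le t$, put $f_s=M_{s+1}\cdots M_tf$, with $f_t=f$, and define

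$$\xi_0^i=f_0(X_0^i)-\eta_0(f_0),\qquad \xi_s^i=f_s(X_s^i)-f_{s-1}\big(X_{s-1}^{a_{s-1}(i)}\big)\quad(s\ge1).$$

Let $b_s=K_{t-1}\circ\cdots\circ K_s$, with $b_t$ the identity. The first $i$ particles of generation $s$ have as their descendants exactly the first $b_s(i)$ particles of generation $t$. Write $e_{s,t}^i=e_t^{b_s(i)}$ for the quantization error at this boundary.

**Lemma 7** (genealogical decomposition). *We have*

$$\Delta_t(f)=\sum_{s=0}^tV_s,\qquad\text{where}\quad V_s=\sum_{i=1}^N\xi_s^i\,(e_{s,t}^i-e_{s,t}^{i-1}).$$

*Proof.* Let $D_s=\sum_if_s(X_s^i)(e_{s,t}^i-e_{s,t}^{i-1})$. By Lemma 6, $D_t=\Delta_t(f)$.

For $s\ge1$, group the terms of $D_s-V_s$ by parent. The children of $j$ occupy the interval $(K_{s-1}(j-1),K_{s-1}(j)]$, which may be empty. Telescoping over each interval gives

$$D_s-V_s=\sum_jf_{s-1}(X_{s-1}^j)\Big(e_{s,t}^{K_{s-1}(j)}-e_{s,t}^{K_{s-1}(j-1)}\Big)=D_{s-1},$$

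because $b_{s-1}=b_s\circ K_{s-1}$. Finally, $D_0-V_0=\eta_0(f_0)(e_t^N-e_t^0)=0$. ∎

Now fix $s\le t$ and put $m=t-s+1$. Condition on all generations before $s$ and on $U_0,\dots,U_{s-1}$. The particles $X_s^1,\dots,X_s^N$ are then independent with known laws, and each $\xi_s^i$ has mean zero. The next two lemmas are proved under this conditioning, so they also hold unconditionally.

**Potential descendants.** Construct independent random trees $\mathcal T^1,\dots,\mathcal T^N$, independent of $U_s,\dots,U_t$, with levels indexed by $s,\dots,t$. The root of $\mathcal T^i$ carries the state $X_s^i$. A vertex at level $\tau<t$ with state $x$ has an infinite ordered list of children. Given all earlier levels, the states at level $\tau+1$ are independent, and each child of this vertex has law $M_{\tau+1}(x,\cdot)$.

Run Algorithm 1 on these trees, giving a particle with $n$ offspring the first $n$ children of its vertex. The vertices used at any level are chosen from earlier levels and earlier shifts only. Hence this run has the law of Algorithm 1, and $U_\tau$ is independent of generation $\tau$.

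**Benchmark runs.** Fix positive spacings $d=(d_s,\dots,d_t)$. We define a *left run* and a *right run* on any finite, possibly empty, list of trees. Each begins with the list of roots.

At level $\tau$, let the current list have weights $g_1,\dots,g_k$, and put $\sigma_j=g_1+\dots+g_j$. For $0\le j\le k$, define positions

$$p_j=\sigma_j\ \text{ in the left run},\qquad p_j=\sigma_j-\sigma_k\ \text{ in the right run}.$$

If $\tau<t$, replace the $j$th vertex by its first $\lfloor U_\tau+p_j/d_\tau\rfloor-\lfloor U_\tau+p_{j-1}/d_\tau\rfloor$ children. If $\tau=t$, the left run outputs $\frac12-\{U_t+p_k/d_t\}$ and the right run outputs $\frac12-\{U_t+p_0/d_t\}$.

Let $L_i(d)$ be the output of the left run on $\mathcal T^1,\dots,\mathcal T^i$. Let $R_i(d)$ be the output of the right run on $\mathcal T^{i+1},\dots,\mathcal T^N$. Both lie in $[-1/2,1/2]$.

**Lemma 8** (comparison with benchmark lattices). *Let $\rho>0$. With probability at least $1-2mN^2\rho$, the following holds simultaneously for all $0\le i\le N$ and all $d$ with $\max_\tau|\delta_\tau/d_\tau-1|\le\rho$:*

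$$|L_i(d)-e_{s,t}^i|\le N\rho,\qquad|R_i(d)-e_{s,t}^i|\le N\rho.$$

*Proof.* Each number $U_\tau+S_\tau^j/\delta_\tau$ is uniform modulo $1$, and the numbers for $j=0$ and $j=N$ agree modulo $1$. So, with probability at least $1-2mN^2\rho$, all of them are at distance more than $N\rho$ from the integers. Assume this event.

We show by induction on $\tau$ that the list in either run consists of the actual descendants of its roots. This is clear for $\tau=s$. If it holds at level $\tau$, each position has the form $p=S_\tau^j$ in the left run, or $p=S_\tau^j-N\delta_\tau$ in the right run. In both cases $|p|\le N\delta_\tau$, so

$$|p/d_\tau-p/\delta_\tau|\le N\rho.$$

Replacing $\delta_\tau$ by $d_\tau$ therefore changes no floor, and moves each fractional part by at most $N\rho$. The integer offset $N$ in the right run affects neither differences of floors nor fractional parts. Thus both runs assign the actual offspring counts, which completes the induction.

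At level $t$, both outputs are read at the boundary $j=b_s(i)$. The same estimate then gives the claim. ∎

**Lemma 9.** *Let $\Gamma\ge1$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, either $\delta_\tau<1/\Gamma$ for some $s\le\tau\le t$, or*

$$|V_s|\le3\operatorname{osc}(f_s)\sqrt{Nm\ln(N\Gamma m/\alpha)}.$$

*Proof.* Put $\omega=\operatorname{osc}f_s$, which we may assume is positive. Set

$$\rho=\frac{\alpha}{4mN^2},\qquad J=\lceil\Gamma/\rho\rceil,\qquad z=\frac{N\Gamma m}{\alpha}\ge2,\qquad\lambda=\omega\sqrt{Nm\ln z}.$$

Our benchmark family is $\mathcal D=\{1/J,2/J,\dots,1\}^m$.

Fix $d\in\mathcal D$ and condition on the shifts. The variable $\xi_s^i$ depends only on $\mathcal T^i$, has mean zero, and lies in an interval of length $\omega$. Since $L_{i-1}(d)$ depends only on the preceding trees, $\sum_i\xi_s^iL_{i-1}(d)$ is a sum of martingale differences. So is $\sum_i\xi_s^iR_i(d)$, when the trees are revealed in reverse order.

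By (1) with $c=\omega/2$, each sum exceeds $\lambda$ in absolute value with probability at most $2z^{-8m}$. Since $J\le8\Gamma mN^2/\alpha$,

$$8J^m/\alpha\le(8J/\alpha)^m\le(64z^2)^m\le z^{8m}.$$

Hence both sums are at most $\lambda$ in absolute value for every $d\in\mathcal D$, except with probability $4J^mz^{-8m}\le\alpha/2$. The conclusion of Lemma 8 also fails with probability at most $\alpha/2$.

Suppose that neither failure occurs and that every $\delta_\tau$ lies in $[1/\Gamma,1]$. Rounding each $\delta_\tau$ up to a multiple of $1/J$ gives $d\in\mathcal D$ with $|\delta_\tau/d_\tau-1|\le\Gamma/J\le\rho$. Since $|\xi_s^i|\le\omega$, Lemma 8 yields

$$|V_s|\le2\lambda+2N^2\rho\,\omega\le2\lambda+\omega/2\le3\lambda.\qquad∎$$

**Proof of Lemma 5.** Let $\Lambda=\ln(N\Gamma/\alpha)\ge\ln2$. For $t\ge1$,

$$NW_t(h)=\sum_i\Big(h(X_t^i)-h_{t-1}\big(X_{t-1}^{a_{t-1}(i)}\big)\Big)+\Delta_{t-1}(h_{t-1}).\tag{2}$$

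For $t=0$ only the first sum appears, centered at $\eta_0(h)$. Its terms are conditionally independent and centered. By (1), its absolute value is at most $\operatorname{osc}(h)\sqrt{N\Lambda}$, except with probability $2e^{-2\Lambda}\le\alpha/2$.

Decompose $\Delta_{t-1}(h_{t-1})$ by Lemma 7. For each $s<t$, apply Lemma 9, now with $m=t-s$ and failure probability $\alpha/(4m^2)$. These probabilities sum to less than $\alpha/2$. Moreover,

$$\ln(4m^3N\Gamma/\alpha)\le3(1+\log_2m)\Lambda\le3m\Lambda.$$

So, unless some spacing is below $1/\Gamma$, level $s$ contributes at most $6m\operatorname{osc}(h_s)\sqrt{N\Lambda}$. Summing and dividing by $N$ proves the lemma. ∎

### A.3 Propagating the Error

Fix $T$, and define $H_Tf=f$ and $H_{t-1}f=G_{t-1}M_tH_tf$. The definitions give

$$\nu_t(H_tf)=\frac{\eta_{t-1}^N(H_{t-1}f)}{\delta_{t-1}}\quad(t\ge1),\qquad\nu_0(H_0f)=Z_T\,\eta_T(f).\tag{3}$$

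**Proof of Theorem 2.** By (3), the following sum telescopes:

$$Z_T^N\eta_T^N(f)-Z_T\eta_T(f)=\sum_{t=0}^TZ_t^N\,W_t(H_tf).\tag{4}$$

Apply Lemma 5 to each $H_tf$, with $\Gamma=N$ and failure probability $\alpha/(2(T+1))$. Let $\Lambda=\ln(2N^2(T+1)/\alpha)$. Since $0\le H_tf\le1$ and $Z_t^N\le1$, the $t$th term of (4) has absolute value at most $3(t+1)(t+2)\sqrt{\Lambda/N}$, provided all earlier spacings are at least $1/N$. If one of them is smaller, then $Z_t^N<1/N$ and the same bound holds trivially.

These bounds sum to $(T+1)(T+2)(T+3)\sqrt{\Lambda/N}\le\varepsilon$. Applying the argument to both $f$ and $1$ has total failure probability at most $\alpha$. The theorem follows from the identity

$$Z_T\big(\eta_T^N(f)-\eta_T(f)\big)=(Z_T-Z_T^N)\,\eta_T^N(f)+\big(Z_T^N\eta_T^N(f)-Z_T\eta_T(f)\big).\tag{5}$$

∎

**Proof of Theorem 3.** Suppose a Markov kernel $P$ satisfies $P(x,\cdot)\le cP(x',\cdot)$ for all $x,x'$. Its rows then share a component of mass $1/c$, so $\operatorname{osc}Ph\le(1-1/c)\operatorname{osc}h$.

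Apply this to the kernels $M_t$, and use $\sum_{m\ge1}m(1-1/\kappa)^{m-1}=\kappa^2$. All spacings are at least $1/\kappa$. Lemma 5 with $\Gamma=\kappa$ therefore gives, for every $\beta\in(0,1)$,

$$\mathbb P\left(|W_t(h)|>6\kappa^2\operatorname{osc}(h)\sqrt{\ln(N\kappa/\beta)/N}\right)\le\beta.\tag{6}$$

Let $q_t=H_t1/\sup H_t1$ and $F_t=H_tf/H_t1$. By (M), $\kappa^{-2}\le q_t\le1$. For $t<T$ we have $F_t=PF_{t+1}$, where $P(x,dy)$ is proportional to $M_{t+1}(x,dy)q_{t+1}(y)$. This kernel satisfies the condition above with $c=\kappa^2$. Hence $\operatorname{osc}F_t\le(1-\kappa^{-2})^{T-t}$.

Put $\bar F_t=F_t-\inf F_t$. By (3),

$$\eta_T^N(f)-\eta_T(f)=\sum_{t=0}^T\left(\frac{\eta_t^N(q_t\bar F_t)}{\eta_t^N(q_t)}-\frac{\nu_t(q_t\bar F_t)}{\nu_t(q_t)}\right).$$

Let $c_t\in[0,\operatorname{osc}F_t]$ denote the second ratio. The $t$th term equals $\big(W_t(q_t\bar F_t)-c_tW_t(q_t)\big)/\eta_t^N(q_t)$, so

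$$|\eta_T^N(f)-\eta_T(f)|\le\kappa^2\sum_{t=0}^T\Big(|W_t(q_t\bar F_t)|+\operatorname{osc}(F_t)\,|W_t(q_t)|\Big).\tag{7}$$

The test functions $q_t\bar F_t$ and $q_t$ are deterministic, with oscillations at most $\operatorname{osc}F_t$ and $1$, respectively. Apply (6) to each, with $\beta=\alpha/(4m^2)$ and $m=T-t+1$. The total failure probability is below $\alpha$.

For $\Lambda=\ln(N\kappa/\alpha)\ge\ln4$, we have $\ln(N\kappa/\beta)\le2m^2\Lambda$. Thus (7) is at most

$$12\sqrt2\,\kappa^4\sqrt{\Lambda/N}\,\sum_{m\ge1}m(1-\kappa^{-2})^{m-1}\le17\kappa^8\sqrt{\Lambda/N}.$$

For the likelihood, (3) gives

$$Z_T^N/Z_T=\prod_{t=0}^T(1+\zeta_t),\qquad\zeta_t=W_t(q_t)/\nu_t(q_t).$$

By (2) and the unbiasedness in Lemma 6, $\zeta_t$ has mean zero given the history before $U_{t-1}$ is drawn. Also $\mathbb E\zeta_0=0$, so the $\zeta_t$ are martingale differences. Integrating (6) gives $\mathbb E\zeta_t^2\le C_\kappa\ln N/N$.

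Since $1+\zeta_t\in[\kappa^{-2},\kappa^2]$, we have $|\ln(1+\zeta_t)-\zeta_t|\le C_\kappa\zeta_t^2$. Therefore

$$\mathbb E\,|\ln(Z_T^N/Z_T)|\le\Big(\sum_t\mathbb E\zeta_t^2\Big)^{1/2}+C_\kappa\sum_t\mathbb E\zeta_t^2,$$

which proves the second claim. ∎

### A.4 Removing the Logarithm

We consider one resampling step and drop the time index. Write $f^j=f(X^j)$ and $\omega=\operatorname{osc}f$. Adding a constant to $f$ does not change $\Delta(f)$.

**Lemma 10.** *If any fixed list of particles is permuted uniformly at random, then $\|\Delta(f)\|_{L^2}\le\frac32\omega\sqrt N$.*

*Proof.* The spacing does not depend on the permutation. Fix the shift and assume $\sum_jf^j=0$. Reveal the particles from left to right, and let $\mu_j$ be the average of $f$ over the $N-j+1$ particles that remain before step $j$.

Both $\mu_j$ and $e^{j-1}$ are known before step $j$. So $\sum_j(f^j-\mu_j)e^{j-1}$ is a sum of martingale differences, with $L^2$ norm at most $\omega\sqrt N/4$.

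As a sample mean without replacement, $\mu_j$ has $L^2$ norm at most $\omega/(2\sqrt{N-j+1})$. Hence $\|\sum_j\mu_je^{j-1}\|_{L^2}\le\omega\sqrt N/2$.

Together these give $\|\sum_jf^je^{j-1}\|_{L^2}\le\frac34\omega\sqrt N$. Revealing the particles from right to left gives the same bound for $\sum_jf^je^j$. ∎

**Lemma 11.** *Under (D), Algorithm 1 satisfies $\mathbb E\,\Delta(f)^2\le C_\kappa\omega^2N$ in every generation.*

*Proof.* We may assume $0\le f\le1$, $\omega=1$ and $N\ge4$. Condition on the parents, so that the particles are independent. Expand

$$\Delta(f)^2=\sum_{i,j}f^if^j(e^i-e^{i-1})(e^j-e^{j-1}).$$

Each term has absolute value at most $1$.

Place the indices on a cycle. Removing two distinct indices $i,j$ leaves two arcs. Let the shorter arc have $n$ particles and total weight $A$. We show that the $(i,j)$ term has expectation at most $C_\kappa n^{-3/2}$ in absolute value when $n\ge16\kappa$. This suffices, since each $n$ arises from at most $2N$ ordered pairs.

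Condition on all particles outside the shorter arc, and average over the shift. By Lemma 6 and the identity $B(y)=B(N-y)$, the term becomes $f^if^j$ times a signed sum of four expressions $B(y(A))$, where

$$y(A)=\frac{N(A+a)}{A+b}.$$

Here $a$ and $b$ are fixed, and $A+b=S^N\in[N/\kappa,N]$. The difference $b-a$ is at least the weight of the longer arc, so $b-a\ge N/(4\kappa)$. Consequently

$$v(A)=\frac1{y'(A)}=\frac{(A+b)^2}{N(b-a)}\qquad\text{satisfies}\qquad|v^{(l)}(A)|\le8\kappa N^{-l}\quad(l\ge0).$$

By (D), each weight in the shorter arc can be generated by a mixture that chooses a uniform law with probability $1/\kappa$. By the Chernoff bound, at least $n/(2\kappa)$ weights make this choice, except with probability $e^{-n/(8\kappa)}\le C_\kappa n^{-3/2}$. Condition on such a set of choices and on the remaining weights.

Split the uniform weights into four groups, each of size at least $n/(16\kappa)$. The sum of each group has a log-concave density. By Fourier inversion this density is bounded by $C_\kappa n^{-1/2}$, and its total variation is at most twice its maximum. The density $p$ of $A$ is a translate of the convolution of these four densities. It therefore has compact support and three integrable weak derivatives, with $\|p^{(l)}\|_1\le C_\kappa n^{-l/2}$ for $0\le l\le3$.

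Since $B$ is periodic with mean zero, it has bounded periodic antiderivatives of every order. Let $B_3$ be the third. Integrating by parts three times gives

$$\Big|\int B(y)\,p\,dA\Big|=\Big|\int B_3(y)\,\big(v(v(vp)')'\big)'\,dA\Big|\le C_\kappa\sum_{l=0}^3N^{l-3}n^{-l/2}\le C_\kappa n^{-3/2}.\qquad∎$$

**Proof of Theorem 4.** The first sum in (2) has $L^2$ norm at most $\operatorname{osc}(h)\sqrt N/2$. Lemma 10 or Lemma 11 bounds the resampling term. Hence $\|W_t(h)\|_{L^2}\le C\operatorname{osc}(h)/\sqrt N$.

Relations (2)–(5) and (7) remain valid when the particles are permuted before resampling. Minkowski's inequality applied to (4) and (5) gives the first bound. Applied to (7), together with the geometric decay of $\operatorname{osc}F_t$, it gives the second. ∎
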